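\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\subsect}[1]{\vspace{0.5em}\noindent\textbf{#1.}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\define}[1]{{\bfseries\boldmath #1}}
\newcommand{\maps}{\colon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Rplus}{\R_{\geq 0}}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{\underline{\alpha}}
\newcommand{\hi}{\overline{\alpha}}

\title{\LARGE\bf Lyapunov Morphisms without Comparison Solutions:\\
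A Corrected Theorem and a Direct Proof of the Zeno Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moeller and Ames state a Lyapunov theorem for hybrid systems viewed as coalgebras, and use it to obtain a criterion for Zeno stability. We prove their Zeno criterion at full strength from one inequality, which yields both stability and the bound on the Zeno time. The proof needs no comparison system and no categorical result. Their general theorem is false as printed, and we give a counterexample. We prove it directly under a corrected hypothesis: sub-solutions of the target system obey a common class $\K$ bound in terms of their initial values. For the two target spaces they use, and with solutions understood as executions, we show that this hypothesis is necessary whenever the theorem is not vacuous.
\end{abstract}

\section{Introduction}
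\label{sec:intro}

A hybrid system alternates between flowing and jumping, as do models of mechanical impact and of switched control \cite{GST}. Its jumps may accumulate in finite time. Lyapunov conditions for this Zeno behavior were given by Lamperski and Ames \cite{LA} and by Goebel and Teel \cite{GT}, and were turned into a computational test by Murti and Peet \cite{MP}.

A Lyapunov function can be regarded as a map from the system of interest to a simpler one. This view underlies stability-preserving simulations \cite{PDV} and the categorical Lyapunov theory of \cite{CLT1,CLT2}. A related categorical treatment uses sublevel sets \cite{Wang}. Moeller and Ames \cite{MA} apply the view to hybrid systems. Their principal results are a general Lyapunov theorem \cite[Thm.~27]{MA} and a Zeno stability theorem \cite[Cor.~31, Thm.~32]{MA}. To reach the second, they import a categorical theorem, specialize it to hybrid coalgebras, and argue by the ODE comparison lemma and induction that a particular target system has a comparison property. A separate argument, with an auxiliary Lyapunov function, then bounds the Zeno time.

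In this paper we estimate the Lyapunov values along the given trajectory and never solve the target system. One limitation should be clear at the outset. Theorem~27 of \cite{MA} is false with the definitions printed there, so we can prove only a corrected form of it. The Zeno theorem is true, and we prove all of it.

\subsect{Contributions}
We derive Zeno stability and the Zeno time bound together from a single inequality, under weaker hypotheses than \cite[Thm.~32]{MA} (Thm.~\ref{thm:zeno}). Under the printed hypotheses we obtain a better bound (Cor.~\ref{cor:printed}). We refute the printed general theorem (Ex.~\ref{ex:unstable}) and prove it for targets whose sub-solutions are stable (Thm.~\ref{thm:main}). For targets on $\Rplus$ or $\Rplus^2$, with solutions understood as executions, these are all the targets for which it holds non-vacuously (Thm.~\ref{thm:converse}). The proofs of Thms.~\ref{thm:main} and~\ref{thm:zeno} use only elementary calculus and are independent of the other results.

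The ingredients of these two proofs are classical. The class $\K$ estimate in Thm.~\ref{thm:main} is Lyapunov's argument \cite{Khalil}, arranged as in \cite[Thm.~1]{CLT1} and \cite[Thm.~4.5]{CLT2}. The use of one function that contracts at jumps and another that limits the flow time is due to Lamperski and Ames \cite{LA} (see also \cite[Thm.~5]{MP}), who proceed by mapping executions to a system on the first quadrant. Summing flow times as a geometric series is the familiar calculation for a bouncing ball. The simplification is to make that calculation on the original execution and to read stability from the same line.

\section{Systems and Solutions}
\label{sec:systems}

This section records the objects of \cite{MA} in terms of points and functions. Manifolds may have boundary, and their components may have different dimensions.

\begin{defn}
Let $S,S'$ be sets and $M,M'$ manifolds. A \define{chart} $V \maps S\times M \to S'\times M'$ is a function
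\[
V(s,x)=(V_d(s,x),V_c(x))
\]
with $V_c$ smooth. An \define{$\HH$-coalgebra} $f$ on $X=S\times M$ consists of a smooth vector field\footnote{In \cite{MA}, $f_c$ may be any smooth map $M\to TM$. The proof of Thm.~\ref{thm:main} applies unchanged in that generality.} $f_c$ on $M$ and a function $f_d$ from $X$ to its power set.
\end{defn}

Charts compose as functions. We omit $S$ from the notation when it has one element.

\subsect{Hybrid Systems}
A classical hybrid system has a manifold $D_v$ and a vector field $f_v$ for each vertex $v$ of a directed graph. Each edge $e$ from $v$ to $w$ carries a guard $G_e\subseteq D_v$ and a reset $R_e\maps G_e\to D_w$. These data give an $\HH$-coalgebra on $D=\bigsqcup_v D_v$, with $f_c=f_v$ on $D_v$ and $f_d(x)=\{R_e(x) : x\in G_e\}$.

\subsect{Solutions}
A \define{time domain} is a disjoint union $I=\bigsqcup_{j\in\Lambda} I_j$ of intervals $I_j=[\tau_j,\tau_{j+1}]$, where $\Lambda=\N$ or $\Lambda=\{0,\dots,n\}$. We write $(j,t)$ for its points, $o=(0,\tau_0)$ for its initial point, and $\Delta t_j=\tau_{j+1}-\tau_j\geq 0$. Throughout, time domains range over a fixed collection. It consists of all time domains unless we say otherwise.

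An \define{arc} in $X$ is a function $\gamma=(\gamma_d,\gamma_c)\maps I\to X$ with $\gamma_c$ smooth on each interval. When $j+1\in\Lambda$, put
\[
\gamma_j^-=\gamma(j,\tau_{j+1}),\qquad \gamma_j^+=\gamma(j+1,\tau_{j+1}).
\]
Conditions on derivatives are imposed on intervals of positive length.

\begin{defn}
\label{def:solution}
An arc $\gamma$ is a \define{solution} of $f$ if $\dot\gamma_c=f_c(\gamma_c)$ and $\gamma_j^+\in f_d(\gamma_j^-)$ at every jump. Solutions of a classical hybrid system are called \define{executions}. An execution is \define{Zeno} if $\Lambda=\N$ and $\sum_j\Delta t_j<\infty$.
\end{defn}

In \cite{MA}, solutions are also described as coalgebra morphisms $\psi$ out of a clock. Each of these gives a solution $\gamma(j,t)=(\psi_d(j,j,t),\psi_c(j,t))$ in our sense, and the stability estimates of \cite{MA} concern exactly these values. Our upper bounds therefore hold under either description. Ex.~\ref{ex:stable} and Thm.~\ref{thm:converse} refer to Def.~\ref{def:solution}.

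A nonempty set $Z\subseteq X$ is \define{forward invariant} if no solution starting in $Z$ leaves it. A generalized element $z^*$ of \cite{MA} enters our estimates only through its image $Z$.

\section{Hybrid Lyapunov Theory}
\label{sec:lyapunov}

We first state the hypotheses of the general theorem. We then show that they are insufficient, prove the corrected theorem, and show that the correction is forced.

\begin{defn}
A \define{target} is an $\HH$-coalgebra $\sigma$ on $R=R_d\times R_c$, where $R_d$ is a poset and $R_c$ is a real interval. We give $R$ the product order and a base point $0$. A chart $\alpha\maps R\to R$ is \define{class $\K$} if it fixes $0$, preserves order, and has an order-preserving inverse chart.
\end{defn}

Class $\K$ charts form a group under composition. The target spaces used in \cite{MA} are $\Rplus$, where $R_d$ is a point, and $\Rplus^2$. Both are based at the origin.

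\begin{defn}
A \define{semi-metric} on $X$ is a chart $d\maps X\times X\to R$ with $d\geq0$ that vanishes exactly on the diagonal. Given a forward-invariant set $Z$, write $\|x\|=\inf_{z\in Z}d(x,z)$, which is assumed to exist as a chart. We call $Z$ \define{stable} if there is a class $\K$ chart $\alpha$ with
\begin{equation}
\label{eq:stable}
\|\gamma(p)\|\leq\alpha(\|\gamma(o)\|)
\end{equation}
for every solution $\gamma\maps I\to X$ and every $p\in I$.
\end{defn}

The two components of \eqref{eq:stable} are the two conclusions of \cite[Thm.~27]{MA}. For $r\in R$ and $B\subseteq R$, write $r\preceq B$ if $r\leq b$ for some $b\in B$.

\begin{defn}
\label{def:lyapunov}
A \define{Lyapunov morphism} from $(f,d,Z)$ to $\sigma$ is a chart $V\maps X\to R$ for which there are class $\K$ charts $\lo,\hi$ with
\begin{gather}
\lo(\|x\|)\leq V(x)\leq\hi(\|x\|), \label{eq:pd}\\
dV_c\cdot f_c\leq\sigma_c\circ V_c, \label{eq:flow}\\
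V(x')\preceq\sigma_d(V(x)), \label{eq:jump}
\end{gather}
for all $x\in X$ and $x'\in f_d(x)$.
\end{defn}

\begin{defn}
An arc $\phi$ in $R$ is a \define{sub-solution} of $\sigma$ if $\dot\phi_c\leq\sigma_c(\phi_c)$ and $\phi_j^+\preceq\sigma_d(\phi_j^-)$ at every jump. The target has the \define{comparison property} if $\phi(o)\leq\psi(o)$ implies $\phi\leq\psi$ whenever $\phi$ is a sub-solution and $\psi$ is a solution on the same time domain. It is \define{sub-stable} if there is a class $\K$ chart $\beta$ such that
\begin{equation}
\label{eq:substable}
\phi(p)\leq\beta(\phi(o))
\end{equation}
for every sub-solution $\phi\maps I\to R$ and every $p\in I$.
\end{defn}

\subsect{The Comparison Property}
Theorem~27 of \cite{MA} asserts that $Z$ is stable as soon as there is a Lyapunov morphism to a target with the comparison property. That property, however, places no limit on growth.

\begin{example}
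\label{ex:unstable}
Take $X=\R$, $R=\Rplus$, $Z=\{0\}$, $d(x,y)=(x-y)^2$, and $V(x)=\|x\|=x^2$. Let
\[
f_c(x)=x,\qquad \sigma_c(r)=2r,\qquad f_d=\sigma_d=\emptyset.
\]
Conditions \eqref{eq:pd}--\eqref{eq:jump} hold with $\lo=\hi=\id$. Sub-solutions cannot jump, and $e^{-2t}(\phi-\psi)$ is non-increasing for a sub-solution $\phi$ and a solution $\psi$. Hence the comparison property holds. But the solutions $e^t$ of $f$ on $[0,T]$ violate \eqref{eq:stable} for large $T$, whatever $\alpha$ is.
\end{example}

The abstract of \cite{MA} speaks of a stable target. Adding stability of the target's solutions to the hypotheses does not repair the theorem.

\begin{example}
\label{ex:stable}
Keep $X,R,Z,d,V$, and let $f_c=\sigma_c=0$. For each integer $k$ put
\[
f_d(2^k)=\{2^{k+1}\},\qquad \sigma_d(4^k)=\{5\cdot4^k\},
\]
and allow no other jumps. Since $4^{k+1}\leq5\cdot4^k$, the chart $V$ is a Lyapunov morphism. A solution $\psi$ of $\sigma$ jumps at most once, so $\psi\leq5\psi(o)$. The comparison property holds: during flow a sub-solution $\phi$ does not increase while $\psi$ is constant, and at a jump $\phi_j^+\leq5\phi_j^-$ while $\psi_j^+=5\psi_j^-$. Yet $f$ has unbounded solutions starting arbitrarily near $0$.
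\end{example}

The failure occurs because $\sigma$ has no solution on the time domain of the trajectory to be estimated.

\subsect{The Lyapunov Theorem}
Sub-stability avoids this question of existence.

\begin{thm}[Lyapunov theorem for $\HH$-coalgebras]
\label{thm:main}
If there is a Lyapunov morphism from $(f,d,Z)$ to a sub-stable target, then $Z$ is stable, with $\alpha=\lo^{-1}\circ\beta\circ\hi$.
\end{thm}
\begin{proof}
Let $\gamma$ be a solution and put $\phi=V\circ\gamma$. The chain rule and \eqref{eq:flow} give $\dot\phi_c\leq\sigma_c(\phi_c)$. Since $\gamma_j^+\in f_d(\gamma_j^-)$, \eqref{eq:jump} gives $\phi_j^+\preceq\sigma_d(\phi_j^-)$. So $\phi$ is a sub-solution, and by \eqref{eq:pd} and \eqref{eq:substable},
\[
\lo(\|\gamma(p)\|)\leq\phi(p)\leq\beta(\phi(o))\leq\beta(\hi(\|\gamma(o)\|)).
\]
Apply $\lo^{-1}$.
\end{proof}

The categorical theorem quoted in \cite{MA} is proved in \cite{CLT2} under a different comparison axiom, namely \eqref{eq:substable} with $\beta=\id$ \cite[Def.~4.1, D4]{CLT2}. Our examples do not affect that result. If \cite[Thm.~27]{MA} is read with that axiom, it is the case $\beta=\id$ of Thm.~\ref{thm:main}.

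Another possible repair keeps the comparison property and adds two assumptions: solutions of $\sigma$ satisfy \eqref{eq:substable}, and each sub-solution $\phi$ shares its time domain and initial value with a solution $\psi$. This too is a special case, since then $\phi\leq\psi\leq\beta(\phi(o))$.

\subsect{Scalar Targets}
For the usual scalar targets, sub-stability can be checked in a line.

\begin{prop}
\label{prop:scalar}
Let $R=\Rplus$, $\mu\geq0$, and $\kappa\geq1$. Suppose that $\sigma_c(r)\leq-\mu r$ and $\sigma_d(r)\subseteq[0,\kappa r]$ for all $r$. Restrict to time domains in which $\mu\Delta t_j\geq\log\kappa$ whenever $j+1\in\Lambda$. Then $\sigma$ is sub-stable with $\beta=\id$.
\end{prop}
\begin{proof}
For a sub-solution $\phi$, the quantity $e^{\mu t}\phi$ does not increase during flow and grows by a factor of at most $\kappa$ at a jump. Hence $\phi(j,t)\leq\kappa^je^{-\mu(t-\tau_0)}\phi(o)\leq\phi(o)$.
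\end{proof}

The case $\mu=0$, $\kappa=1$ puts no restriction on time domains. It includes the first two targets used for hybrid periodic orbits in \cite[Cor.~28]{MA}.

\subsect{Necessity}
We now show that assuming sub-stability loses nothing. The idea is to turn the sub-solutions themselves into a system. This result is not needed for either stability proof.

\begin{thm}
\label{thm:converse}
Let $\sigma$ be a target on $\Rplus$ or $\Rplus^2$ that receives at least one Lyapunov morphism. Suppose that $Z$ is stable for every $(f,d,Z)$ admitting a Lyapunov morphism to $\sigma$. Then $\sigma$ is sub-stable.
\end{thm}
\begin{proof}
\textit{Step 1: $\sigma_c(0)\geq0$.} Take any Lyapunov morphism to $\sigma$ and a point $(s_0,x_0)\in Z$. The smooth function $d_c\geq0$ vanishes on the diagonal of $M\times M$. Its differential is thus zero at interior points of the diagonal, and by continuity on the whole diagonal. From
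\[
0\leq V_c(x)\leq\hi_c(d_c(x,x_0))
\]
we get $V_c(x_0)=0$ and $dV_c(x_0)=0$. Now \eqref{eq:flow} at $x_0$ gives $\sigma_c(0)\geq0$.

\textit{Step 2: the system.} Let $P\subseteq R\times R$ be the set of all pairs $(\phi(o),\phi(p))$ arising from sub-solutions. As $P$ is separable, there are countably many sub-solutions $\phi_n\maps I^n\to R$ whose pairs are dense in $P$. Let $X$ be the disjoint union of the domains $I^n$ and a discrete set $Z=\{1,2,\dots\}$.

On $I^n$, let $f$ flow at unit speed and jump only from $(j,\tau_{j+1})$ to $(j+1,\tau_{j+1})$, and put $V=\phi_n$. On $Z$, put $f_c=0$, $f_d=\emptyset$, and $V=0$. If an interval is a single point $\tau$, with $V_c(\tau)=r$, enlarge it to $[\tau-\varepsilon,\tau]$. There keep $V_d$ constant and set $V_c(t)=r+m(\tau-t)$, where $m>|\sigma_c(r)|$. For small $\varepsilon$, \eqref{eq:flow} holds on the enlarged interval by continuity.

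Solutions starting in $Z$ are constant, so $Z$ is forward invariant. Conditions \eqref{eq:flow} and \eqref{eq:jump} hold on the intervals because each $\phi_n$ is a sub-solution, and on $Z$ by Step~1.

\textit{Step 3: the semi-metric.} Let $\one\in R$ have all coordinates equal to $1$. For $x,y$ in the same interval and $k\in Z$, set
\begin{gather*}
d(x,y)=(x-y)^2\one,\qquad d(k,k)=0,\\
d(x,k)=d(k,x)=V(x)+\one/k.
\end{gather*}
On all remaining pairs set $d=\one$. This is a semi-metric, and $\|\cdot\|=V$. Thus \eqref{eq:pd} holds with $\lo=\hi=\id$, and $V$ is a Lyapunov morphism.

\textit{Step 4: the bound.} By hypothesis, \eqref{eq:stable} holds for some $\alpha$. Each inclusion $I^n\to X$ is a solution, so $\phi_n(p)\leq\alpha(\phi_n(o))$ for all $n$ and $p$. Being an order automorphism of $R$, $\alpha$ preserves upper and lower limits of bounded sequences, and is therefore continuous. The inequality extends by density to all of $P$. This is \eqref{eq:substable} with $\beta=\alpha$.
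\end{proof}

\begin{rmk}
On $\Rplus^2$, sub-stability is very restrictive. Nothing constrains $\phi_d$ in the interior of an interval, so it fails as soon as some sub-solution flows for a positive time. Moreover, the Zeno target of \cite[Def.~29]{MA} has $\sigma_c(0)<0$, so by Step~1 it receives no Lyapunov morphism in the sense of Def.~\ref{def:lyapunov}. The Zeno theorem thus needs a proof of its own.
\end{rmk}

\section{Zeno Stability}
\label{sec:zeno}

This section is independent of the results above. Fix a classical hybrid system on $D$, a forward-invariant set $Z$, and a real-valued distance $\|x\|\geq0$ from $x$ to $Z$. A function $U\maps D\to\Rplus$ is \define{positive definite} if
\[
\lo(\|x\|)\leq U(x)\leq\hi(\|x\|)
\]
for increasing bijections $\lo,\hi$ of $\Rplus$. Stability means \eqref{eq:stable} for such a bijection $\alpha$. We need no smoothness of these functions. The $\alpha$ we obtain is $\lo^{-1}\circ\hi$, which is a class $\K$ chart whenever $\lo$ and $\hi$ are.

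\begin{thm}[Zeno Stability]
\label{thm:zeno}
Let $c>0$ and $\lambda\in(0,1)$, and let $V_c,V_d\maps D\to\Rplus$ satisfy the following.

\textbf{Flow condition.} Along every integral curve $x(t)$ of every $f_v$, the functions $V_c(x(t))+ct$ and $V_d(x(t))$ are non-increasing.

\textbf{Jump condition.} For every edge $e$ and $x\in G_e$,
\begin{equation}
\label{eq:zenojump}
V_d(R_e(x))\leq\lambda V_d(x),\quad V_c(R_e(x))\leq V_d(x).
\end{equation}

Then every execution starting at $x_0$ satisfies
\begin{equation}
\label{eq:time}
\sum_{k\in\Lambda}\Delta t_k\leq\frac{V_c(x_0)}{c}+\frac{V_d(x_0)}{c(1-\lambda)},
\end{equation}
and so is Zeno if $\Lambda=\N$. If $U=\max(V_c,V_d)$ is positive definite, then $Z$ is stable and every execution with $\Lambda=\N$ converges to $Z$.
\end{thm}
\begin{proof}
Let $\gamma$ be the execution. As $V_d$ does not increase during flow and contracts by $\lambda$ at jumps, $V_d\circ\gamma\leq\lambda^kV_d(x_0)$ on $I_k$. Put
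\[
b_0=V_c(x_0),\qquad b_k=\lambda^{k-1}V_d(x_0)\quad(k\geq1).
\]
By \eqref{eq:zenojump}, $V_c\circ\gamma\leq b_k$ at the start of $I_k$. The flow condition then gives
\begin{equation}
\label{eq:key}
V_c(\gamma(k,t))+c\,(t-\tau_k)\leq b_k,\qquad t\in I_k.
\end{equation}
Both terms on the left are non-negative.

Dropping the first gives $c\,\Delta t_k\leq b_k$, and summing gives \eqref{eq:time}.

Dropping the second, and using the bound on $V_d$, gives $U\circ\gamma\leq U(x_0)$ on $I_0$ and $U\circ\gamma\leq\lambda^{k-1}U(x_0)$ on $I_k$ for $k\geq1$. If $U$ is positive definite, it follows that $\|\gamma\|\leq\lo^{-1}(\hi(\|x_0\|))$ throughout, and that $\sup_{I_k}\|\gamma\|\to0$ when $\Lambda=\N$.
\end{proof}

Theorem~32 of \cite{MA} assumes \eqref{eq:zenojump} for positive definite $C^1$ functions with $dV_c\cdot f_v\leq-c$ and $dV_d\cdot f_v\leq0$, and with $V_c=0$ on the guards. Its conclusion is \eqref{eq:time}. The derivative bounds imply our flow condition, so that theorem is a special case of Thm.~\ref{thm:zeno}.

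The stability statement \cite[Cor.~31]{MA} makes no assumption on $V_d$ during flow. We recover it next, with a better time bound.

\begin{cor}
\label{cor:printed}
Let $V_c$ and $V_d$ each be positive definite, and let \eqref{eq:zenojump} hold. Suppose that $V_c$ is $C^1$, vanishes on every guard, and satisfies $dV_c\cdot f_v\leq-c<0$ for all $v$. Then $Z$ is stable, and every execution starting at $x_0$ satisfies $\sum_k\Delta t_k\leq V_c(x_0)/c$.
\end{cor}
\begin{proof}
For $x\in G_e$ we have $V_c(x)=0$, hence $\|x\|=0$, hence $V_d(x)=0$, hence $V_c(R_e(x))=0$. So Thm.~\ref{thm:zeno} applies to the pair $(V_c,0)$.
\end{proof}

This proof shows that the printed hypotheses permit jumps only at distance zero from $Z$. To cover impacts elsewhere, one should ask for positive definiteness of $\max(V_c,V_d)$ alone, as Thm.~\ref{thm:zeno} does.

\begin{rmk}
With this weaker form of definiteness, the flow condition on $V_d$ cannot be omitted. On $\R\times\Rplus$, let $(\dot a,\dot r)=(2,-1)$, with reset $(a,0)\mapsto(a/2,a)$ for $a\geq0$. Take $Z=\{(0,0)\}$, $V_c=r$, $V_d=|a|$, $c=1$, and $\lambda=1/2$. All other hypotheses of Thm.~\ref{thm:zeno} hold, and $V_c$ vanishes on the guard. But a jump followed by a flow of duration $a$ carries $(a,0)$ to $(5a/2,0)$. Both stability and \eqref{eq:time} fail.
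\end{rmk}

\begin{example}[Bouncing Ball]
On the half-plane $x_1\geq0$, let $\dot x=(x_2,-g)$ with $g>0$. The guard is $\{x_1=0,\ x_2\leq0\}$, and the reset is $(0,x_2)\mapsto(0,-\lambda x_2)$ with $\lambda\in(0,1)$. Put $\upsilon=\sqrt{x_2^2+2gx_1}$, $c=1$, and
\[
V_c=\frac{x_2+\upsilon}{g},\qquad V_d=\frac{2\lambda\upsilon}{g}.
\]
These are the functions of \cite[Ex.~33]{MA}, with $V_d$ multiplied by $\lambda$. They are not differentiable at the origin, and $V_c$ vanishes on the whole guard. Thm.~\ref{thm:zeno} allows both features.

\textit{Flow condition.} The quantities $\upsilon$ and $x_2+gt$ are conserved, so $V_c+t$ and $V_d$ are constant.

\textit{Jump condition.} On the guard, $x_2=-\upsilon$. After the reset, both $x_2$ and $\upsilon$ equal $\lambda$ times the previous value of $\upsilon$. Thus both parts of \eqref{eq:zenojump} are equalities.

\textit{Positive definiteness.} We have $2\lambda\upsilon/g\leq U\leq2\upsilon/g$. In terms of the Euclidean norm $\rho$ of $x$,
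\[
\min(\rho^2/4,\ g\rho)\leq\upsilon^2\leq\rho^2+2g\rho.
\]

Hence the origin is stable, and every execution with $\Lambda=\N$ converges to it in finite time. Along such an execution \eqref{eq:key} is an equality, and each interval ends where $V_c=0$. Therefore $\Delta t_k=b_k$ for all $k$, and the bound \eqref{eq:time} is attained.
\end{example}

\end{document}
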